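# What a sparse reduced rank prior selects: a Hall–Rado formula for the induced penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank reduction, predictor selection and response selection in multivariate regression can be attempted together by writing the coefficient matrix as $C=AB^\top$ and shrinking the rows and columns of both factors. The prior of Goh, Dey and Chen does this with smooth surrogates of the $\ell_0$ penalty. We determine the penalty that it induces on $C$ as the smoothing constant vanishes. The limit is the intended $\ell_0$ penalty minus two deficiencies of Hall–Rado type, each computable by submodular minimization. In fixed dimension and for generic tuning, we derive the limit law of the posterior mode, and show that the mode selects consistently if and only if both deficiencies vanish. Otherwise it retains every predictor or every response. With $m$ predictors and $m$ responses, there is a coefficient matrix with one nonzero entry for which the mode has prediction loss of order at least $m$, however the tuning parameters are chosen. A small ridge term, which preserves conjugacy, restores the intended penalty and reduces this loss to $O(\ln m)$.

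**Keywords:** Bayesian; Hall's condition; Low rank; Matrix factorization; Selection consistency; Sparsity

## 1. Introduction

Studies that relate many genetic markers or transcription factors to many expression profiles ask three things of a fitted model: how many latent pathways there are, which predictors enter them, and which responses they affect. The usual framework is the regression model

$$Y=XC+E, \tag{1}$$

where $Y$ is $n\times q$, the design $X$ is $n\times p$, and $E$ has independent $\mathcal N(0,1)$ entries. Let $r^*$, $p^*$ and $q^*$ denote the rank of $C$ and its numbers of nonzero rows and nonzero columns. The three goals are expressed by the penalty

$$\Phi_0(C)=\lambda_1r^*+\lambda_2p^*+\lambda_3q^* . \tag{2}$$

We write $a_j^\top$ for the $j$th row of a matrix $A$, $\tilde a_k$ for its $k$th column, $s_k(A)$ for its $k$th singular value, and $A_{ST}$, $A_{S\cdot}$, $A_{\cdot T}$ for submatrices. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $e_j$ is a coordinate vector.

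Low rank combined with predictor selection is well understood. Bunea et al. [2] proved oracle inequalities, Chen and Huang [5] and He and Huang [11] studied selection by the adaptive group Lasso, and Chakraborty et al. [4] obtained minimax results for a continuous shrinkage prior. With response selection added, Ma et al. [13] gave a multistage estimator with the nearly minimax rate $(p^*+q^*)\{r^*+\ln\max(p,q)\}$. Goh et al. [9] proposed a single prior for all three tasks. They write $C=AB^\top$ and imitate (2) by smoothed counts of the latent columns, the rows of $A$ and the rows of $B$. Their theory concerns consistency in Frobenius norm and does not address selection.

A penalty on the factors acts on $C$ through its infimum over all factorizations. For the ridge penalty this infimum is the nuclear norm [17]. Penalties that are sums over latent columns lead to other convex regularizers [1, 10] or to concave functions of the singular values [8, 18]. The closest work to ours is that of Cohen and Leplat [6], who extended an observation in [15]. They showed that rescaling the factors changes the meaning of homogeneous penalties that separate over latent columns. The penalty of [9] is neither homogeneous nor separable in this sense, and its infimum involves all changes of latent basis. To our knowledge it has not been computed.

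In this article we ask what that penalty counts. First, we give an exact formula for its limit, valid for every matrix and all nonnegative weights. Second, we use the formula to obtain the limit law of the posterior mode and a necessary and sufficient condition for selection consistency. Third, we prove that in high dimensions no tuning lets the mode exploit both kinds of sparsity. Limitations in exploiting several structures at once are known for convex penalties, and nonconvex penalties are the usual remedy [14]. Here the limitation persists however closely each term imitates a count.

Section 2 casts the posterior mode as a penalized estimator, and Section 3 computes the induced penalty. Selection consistency is treated in Section 4, and the high-dimensional lower bound and its remedy in Section 5. Section 6 applies the formula to a published analysis, and Section 7 concludes. The longer proofs are in the Appendix.

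## 2. Penalized regression form of the posterior mode

Let $A$ be $p\times r$ and $B$ be $q\times r$, where $r$ is a working rank. Put $w_k^2=\|\tilde a_k\|^2+\|\tilde b_k\|^2$. For $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in[0,\infty)^3$ and $\omega>0$, define

$$F(A,B)=\lambda_1\sum_{k=1}^r\varphi\Big(\frac{w_k^2}{\omega}\Big)+\lambda_2\sum_{j=1}^p\varphi\Big(\frac{\|a_j\|^2}{\omega}\Big)+\lambda_3\sum_{\ell=1}^q\varphi\Big(\frac{\|b_\ell\|^2}{\omega}\Big). \tag{3}$$

Goh et al. [9] take $\omega=10^{-10}$ and treat estimates below $\sqrt\omega$ as zero.

Two choices of $\varphi$ occur in [9]. The prior in their Eq. (12) is $\exp(-F/2)$ with $\varphi(x)=x/(1+x)$. Their computations use the hierarchical prior in their Eq. (14), in which a group with squared norm $x$ contributes $d^{\lambda_i/2}\exp\{-d(\omega+x)/2\}$. This is maximized at $d=\lambda_i/(\omega+x)$, and the maximum is proportional to $(1+x/\omega)^{-\lambda_i/2}$. The hierarchical prior therefore corresponds to the log-sum choice $\varphi(x)=\ln(1+x)$, familiar from [3]. Lemma 2 of [9] identifies the two priors, but this calculation shows that they differ.

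Unless stated otherwise we take $\varphi(x)=\ln(1+x)$. The posterior mode is then $\hat C=\hat A\hat B^\top$, where $(\hat A,\hat B)$ minimizes

$$\|Y-XAB^\top\|_F^2+F(A,B). \tag{4}$$

The fixed points of the iterated conditional modes (ICM) algorithm of [9] are the stationary points of (4). The penalty induced on a matrix of rank at most $r$ is

$$P_\omega(C)=\inf\{F(A,B):AB^\top=C\}. \tag{5}$$

Write $L=\ln(1/\omega)$. For a fixed factorization, $F/L$ tends to the weighted number of nonzero groups as $\omega\to0$, and the minimum of this number over factorizations is $\Phi_0(C)$. The question is whether the limit and the minimum commute.

## 3. The induced penalty

### 3.1. A Hall–Rado formula

For a set $S$ of rows, let $J(S)$ be the set of nonzero columns of $C_{S\cdot}$. For a set $T$ of columns, let $I(T)$ be the set of nonzero rows of $C_{\cdot T}$. Define

$$\begin{aligned}f(S)&=\lambda_1\operatorname{rank}(C_{S\cdot})+\lambda_2(p-|S|)+\lambda_3|J(S)|,\\ g(T)&=\lambda_1\operatorname{rank}(C_{\cdot T})+\lambda_3(q-|T|)+\lambda_2|I(T)|,\end{aligned} \tag{6}$$

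$$\Phi(C)=\lambda_1\operatorname{rank}(C)+\min_Sf(S)+\min_Tg(T). \tag{7}$$

**Theorem 1.** *Let $\operatorname{rank}(C)\le r$ and $\lambda\in[0,\infty)^3$, and let $\omega\to0$.*

(a) *For $\varphi(x)=\ln(1+x)$, we have $P_\omega(C)=\Phi(C)\ln(1/\omega)+O(1)$.*

(b) *For $\varphi(x)=x/(1+x)$, we have*
$$P_\omega(C)\to\lambda_1\operatorname{rank}(C)+\min\{\lambda_2(p-|S|)+\lambda_3(q-|T|):C_{ST}=0\}.$$

The function $f$ has a direct interpretation. Shrinking the latent subspace spanned by the rows in $S$ makes these rows too small to be counted. The price is that $B$ grows on the same subspace, so its dimension and the responses in $J(S)$ are counted twice. Part (a) says that no factorization does better than one such move on each side.

The functions $f$ and $g$ are submodular, so $\Phi$ is computable in polynomial time for rational input [16]. The minimum in (b) is the least weight of a set of rows and columns covering the support of $C$. It is at most $\min(\lambda_2p^*,\lambda_3q^*)$, so with positive weights the bounded surrogate fails to reproduce (2) at every nonzero matrix. For the logarithmic surrogate the answer depends on $C$.

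**Corollary 2.** *We have $\Phi(C)\le\Phi_0(C)$, with equality if and only if*

$$\lambda_2|S|\le\lambda_1\operatorname{rank}(C_{S\cdot})+\lambda_3|J(S)|\quad\text{for every set $S$ of nonzero rows}, \tag{8}$$

$$\lambda_3|T|\le\lambda_1\operatorname{rank}(C_{\cdot T})+\lambda_2|I(T)|\quad\text{for every set $T$ of nonzero columns}. \tag{9}$$

*Suppose that $C$ is in general position, meaning that its $p^*\times q^*$ active block has no zero entry and that any $r^*$ rows or $r^*$ columns of the block are linearly independent. Then*

$$\Phi(C)=\lambda_1r^*+\min(\lambda_2p^*,\ \lambda_1r^*+\lambda_3q^*)+\min(\lambda_3q^*,\ \lambda_1r^*+\lambda_2p^*). \tag{10}$$

*Proof.* Let $S_0$ be the set of zero rows. Adding $S_0$ to a set does not increase $f$, and $f(S_0)=\lambda_2p^*$. Inequality (8) says that $f(S\cup S_0)\ge f(S_0)$. In general position $f(S\cup S_0)$ is a concave function of $|S|$, so its minimum is at $|S|=0$ or $|S|=p^*$. The same argument applies to $g$. ∎

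When $\lambda_1=0$ and $\lambda_2=\lambda_3=1$, (8) is Hall's marriage condition. By Kőnig's theorem, $\Phi$ is then twice the size of a largest matching in the support of $C$. The rank term turns (8) into a condition of Rado's type; see [16] for these theorems.

The counts $r^*,p^*,q^*$ do not determine $\Phi$. Let $C$ be block diagonal, with a column of $k\ge2$ ones and a row of $k$ ones as its blocks, and let $\lambda=(1,1,1)$. Then $\Phi(C)=8$ for every $k$, whereas a matrix in general position with the same counts has $\Phi=\Phi_0=2k+4$.

### 3.2. Iterated conditional modes

A version of the general position constraint holds at every fixed point of ICM and for every $\omega$. Define the smoothed counts

$$\hat r=\sum_k\frac{w_k^2}{\omega+w_k^2},\qquad \hat p=\sum_j\frac{\|a_j\|^2}{\omega+\|a_j\|^2},\qquad \hat q=\sum_\ell\frac{\|b_\ell\|^2}{\omega+\|b_\ell\|^2}.$$

**Lemma 3.** *Let $(A,B)$ be a stationary point of (4), and put $\hat C=AB^\top$ and $R=X^\top(Y-X\hat C)$. Then*

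$$|\lambda_2\hat p-\lambda_3\hat q|\le\lambda_1\hat r, \tag{11}$$

*and for all $j$ and all $z\in\mathbb R^p$,*

$$|e_j^\top R\,\hat C^\top z|\le\lambda_1\hat r\|z\|+\lambda_2\frac{\|A^\top z\|}{(\omega+\|a_j\|^2)^{1/2}} . \tag{12}$$

*The analogous bound holds for the columns of $R$.*

*Proof.* Let $D_1,D_2,D_3$ be diagonal with entries $\lambda_1/(\omega+w_k^2)$, $\lambda_2/(\omega+\|a_j\|^2)$ and $\lambda_3/(\omega+\|b_\ell\|^2)$. Stationarity means

$$RB=AD_1+D_2A,\qquad R^\top A=BD_1+D_3B. \tag{13}$$

Since $\langle RB,A\rangle=\langle R^\top A,B\rangle$,
$$\lambda_2\hat p-\lambda_3\hat q=\lambda_1\sum_k\frac{\|\tilde b_k\|^2-\|\tilde a_k\|^2}{\omega+w_k^2},$$
which gives (11). For (12), multiply row $j$ of the first equation in (13) by $A^\top z$ and use $|a_{jk}(A^\top z)_k|\le w_k^2\|z\|$. ∎

Inequality (11) is the counterpart of the balancing identities for homogeneous penalties in [6].

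## 4. Selection consistency

Let the true matrix be $C^*$, and let $r^*,p^*,q^*,f,g,I,J$ refer to it. We make the following assumptions.

- **I.** The quantities $p,q,r,C^*$ are fixed, with $1\le r^*\le r$, $p^*<p$ and $q^*<q$. The matrix $X^\top X/n$ has a positive definite limit.
- **II.** The tuning vector is $\kappa_n\lambda$, where $\lambda\in(0,\infty)^3$ is fixed and $f$ and $g$ have unique minimizers $S$ and $T$.
- **III.** $1\le\kappa_n=o(\sqrt n)$, $n\omega_n\to0$, and $\kappa_n\ln(1/\omega_n)=o(n)$.

Assumption II excludes only finitely many planes of values of $\lambda$. Indeed, the union and intersection of two distinct minimizers of $f$ are minimizers of different sizes, which forces a nontrivial linear relation on $\lambda$. The same holds for $g$.

Consider the five blocks

$$C^*,\qquad C^*_{S\cdot},\qquad C^*_{\cdot T},\qquad C^*_{S,J(S)^c},\qquad C^*_{I(T)^c,T}, \tag{14}$$

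of which the last two are zero. Let $\mathcal L$ be the space of perturbations that preserve their ranks to first order. That is, $\Delta\in\mathcal L$ if, for each block in (14), the corresponding block $\Delta'$ of $\Delta$ satisfies $y^\top\Delta'x=0$ for all left null vectors $y$ and right null vectors $x$ of that block.

We say that a predictor or response is *retained* if its row or column of $\hat C$ has norm above $\sqrt{\omega_n}$. The selected rank is the number of singular values above this level.

**Theorem 4.** *Under I–III, let $\Pi_n$ be the orthogonal projection onto $\{X\Delta:\Delta\in\mathcal L\}$. The posterior mode satisfies*
$$\|X(\hat C-C^*)-\Pi_nE\|_F\to0\quad\text{in probability}.$$
*Consequently $\sqrt n(\hat C-C^*)$ converges to a nondegenerate normal law on $\mathcal L$, and $\|X(\hat C-C^*)\|_F^2$ converges in law to $\chi^2_{\dim\mathcal L}$.*

**Corollary 5.** *Under I–III, the following hold with probability tending to one.*

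(a) *If $C^*$ satisfies (8) and (9), the mode selects the true rank, predictors and responses.*

(b) *If (8) fails, the mode retains all $p$ predictors. If (9) fails, it retains all $q$ responses.*

(c) *Any consistent sequence of ICM fixed points with $\lambda_1\hat r+\lambda_3\hat q\le\lambda_2p^*-c$, for a fixed $c>0$, retains all $p$ predictors.*

The inequality in (c) is automatic when $\lambda_1r+\lambda_3q<\lambda_2p^*$. For $C^*$ in general position, Theorem 4 gives three regimes:

$$\dim\mathcal L=\begin{cases}r^*(p^*+q^*-r^*),&|\lambda_2p^*-\lambda_3q^*|<\lambda_1r^*,\\ r^*(p+q^*-r^*),&\lambda_2p^*>\lambda_1r^*+\lambda_3q^*,\\ r^*(p^*+q-r^*),&\lambda_3q^*>\lambda_1r^*+\lambda_2p^*.\end{cases}$$

The first value is the oracle dimension. The second shows that raising the predictor penalty $\lambda_2$ beyond a threshold switches predictor selection off.

## 5. High-dimensional risk

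In fixed dimension, a large $\lambda_1$ secures (8) and (9). In high dimensions no choice is safe. By (10), a single entry costs at least $\lambda_1+2\min(\lambda_2,\lambda_3)$, a full column at most $2\lambda_1+2\lambda_3$, and a full row at most $2\lambda_1+2\lambda_2$. Thus an entire row or column of noise can be fitted for at most twice the price of one entry. The next theorem confirms the consequence, without requiring $\omega$ to be small.

**Theorem 6.** *Let $p=q=m\le n$, and suppose that the singular values of $X/\sqrt n$ lie in a fixed interval $[s_{\min},s_{\max}]\subset(0,\infty)$. There are $\varepsilon,c>0$, depending only on this interval, with the following property. If $C^*=\varepsilon\sqrt{m/n}\,e_1e_1^\top$, then with probability tending to one as $m\to\infty$,*
$$\|X(\hat C-C^*)\|_F^2\ge c\,m$$
*simultaneously for all $r\ge1$, all $\lambda\in[0,\infty)^3$, all $\omega>0$ and all minimizers of (4).*

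Because the bound is simultaneous, it covers BIC, cross-validation and tuning with knowledge of $C^*$. It also covers the choice $r=1$, which is the true rank.

The defect can be removed by adding $\tau(\|A\|_F^2+\|B\|_F^2)$ to $F$. In the full conditionals of [9], this only replaces $D_1$ by $D_1+\tau I_r$. Let $P_{\omega,\tau}$ and $\hat C_\tau$ be the resulting induced penalty and mode.

**Theorem 7.** (a) *For fixed $\lambda$ and fixed $C$ of rank at most $r$, uniformly in $0<\omega\le\tau\le1$,*
$$P_{\omega,\tau}(C)=\Phi_0(C)\ln(\tau/\omega)+\Phi(C)\ln(1/\tau)+O(1).$$

(b) *Let $X$ be arbitrary, $p,q\ge2$, $r^*\le r$ and $\mu=r+\ln(pq)$. Suppose that*
$$0<\tau\le1,\qquad 2\tau\sum_ks_k(C^*)\le1,\qquad \omega\le\min(\tau,1/2),\qquad 9(p+q)^2\|X\|^2\sqrt\omega\le\tau,$$
*and take $\lambda_1\le\lambda_2=\lambda_3=64\mu/L$. With probability at least $1-(pq-1)^{-2}$,*
$$\|X(\hat C_\tau-C^*)\|_F^2\le640\,\mu\,(p^*+q^*+1).$$

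By (a), a matrix with $\Phi<\Phi_0$ receives its intended penalty in the limit exactly when $\ln(1/\tau)=o(\ln(1/\omega))$. Part (b) follows the standard argument for $\ell_0$ penalties [2], and gives the rate of [13] when $r\asymp r^*$. Its role here is to locate the cause of Theorem 6: in the same setting, with $r=1$, the loss falls from order $m$ to $O(\ln m)$.

## 6. Yeast cell cycle data

Goh et al. [9] regress expression at 18 time points on 106 transcription factors. With $\lambda=(5,1.5,1.5)$ they report rank 4, 26 factors and 17 time points. Table 1 evaluates (2) and (10) at these weights.

**Table 1.** Intended and induced penalties for matrices in general position with rank 4 and 17 active responses.

| Active predictors | 26 | 30 | 31 | 106 |
|---|---|---|---|---|
| $\Phi_0$ | 84.5 | 90.5 | 92 | 204.5 |
| $\Phi$ | 84.5 | 90.5 | 91 | 91 |

The reported counts lie in the range where the two penalties agree, but near its end. To leading order, every predictor after the 31st is free. By (11), no ICM fixed point with $\hat r\le4$ and $\hat q\le17$ has $\hat p>91/3$, whatever the data.

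The competing fit of Chen and Huang [5], as reported in [9], has rank 4, 32 factors and 18 time points. Any such matrix violates (8) at these weights, since $48>20+27$. These statements use only the reported figures; we have not refitted the data.

## 7. Discussion

Smoothed counts on the two factors reproduce the counts on their product exactly when (8) and (9) hold. The same inequalities decide selection consistency of the mode, and the rescaling behind them causes a polynomial loss in high dimensions. Since the ridge term adds no computational cost, we recommend including it whenever both factors are penalized in this way.

Theorems 4 and 6 concern global modes. Lemma 3 and Corollary 5(c) apply to ICM fixed points, but a well-initialized local mode may avoid the lower bound of Theorem 6. It remains to describe the limit law on the planes excluded by Assumption II, and to find the analogue of (7) when the factors are integrated out rather than optimized.

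## Appendix. Proofs

### A.1. Proofs of Theorems 1 and 7(a)

The case $C=0$ is trivial, so assume $C\ne0$.

**Lemma A.1.** *There are minimizers $S$ of $f$ and $T$ of $g$ that contain all zero rows and all zero columns, respectively, and satisfy $C_{ST}=0$.*

*Proof.* Take any minimizers $S,T$, and put $S'=S\setminus I(T)$ and $T'=T\setminus J(S)$. Since $C_{S'T}=0$, we have $J(S')\subseteq J(S)\setminus T$. Likewise $I(T')\subseteq I(T)\setminus S$. With $u=\lambda_2|S\cap I(T)|-\lambda_3|T\cap J(S)|$, this gives
$$f(S')\le f(S)+u,\qquad g(T')\le g(T)-u.$$
Adding the two inequalities shows that $S'$ and $T'$ are minimizers, and $C_{S'T'}=0$. Adding the zero rows and columns preserves both properties. ∎

*Upper bounds.* Let $C_{ST}=0$, and put $\alpha=\operatorname{rank}(C_{S\cdot})$ and $\beta=\operatorname{rank}(C_{\cdot T})$. Write $C=UV^\top$, where $U$ and $V$ have $r^*$ independent columns. The rows of $U$ indexed by $S$ and the rows of $V$ indexed by $T$ span orthogonal spaces of dimensions $\alpha$ and $\beta$. After a rotation we can partition $U=(U_1,U_2,U_3)$ and $V=(V_1,V_2,V_3)$, with widths $\alpha$, $\beta$ and $r^*-\alpha-\beta$, so that

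$$U_{S\cdot}=(U_{S1},0,0),\quad V_{T\cdot}=(0,V_{T2},0),\quad u_{j2}=0\ \ (j\notin I(T)),\quad v_{\ell1}=0\ \ (\ell\notin J(S)). \tag{A.1}$$

Here $U_{S1}$ and $V_{T2}$ have full column rank, which implies the last two relations.

For $0<h\le1$, let
$$A=(h^{1/2}U_1,\ h^{-1/2}U_2,\ U_3,\ 0),\qquad B=(h^{-1/2}V_1,\ h^{1/2}V_2,\ V_3,\ 0).$$
Then $AB^\top=C$. The quantity $\|a_j\|^2$ is zero on the zero rows of $C$, $O(h)$ on $S$, $O(1/h)$ on $I(T)$, and $O(1)$ elsewhere. The rows of $B$ behave symmetrically. Of the $r^*$ nonzero values $w_k^2$, there are $\alpha+\beta$ of size $O(1/h)$, and the rest are $O(1)$. With $S,T$ from Lemma A.1 and $\omega\le h\le1$, summation gives

$$F(A,B)\le\Phi_0L-(\Phi_0-\Phi)\ln(1/h)+O(1).$$

Taking $h=\omega$ proves the upper bound in Theorem 1(a). Taking $h=\tau$ proves that in Theorem 7(a), since the ridge term is then $O(1)$. For Theorem 1(b), use any pair with $C_{ST}=0$ and let $h\to0$ with $\omega$ fixed. The rows in $S$ and $T$ then contribute nothing, and each other nonzero group contributes at most its weight.

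*Lower bounds.* We integrate over level sets, in the manner of the Lovász extension [12], pairing each small level with a large one. Let $c_0=\max|c_{j\ell}|+r+1$. Fix $\delta\in(0,1)$ such that $c_0\delta\sqrt{pq}$ is less than half of every positive singular value of every matrix obtained from $C$ by zeroing a (possibly empty) set of entries. Define

$$\nu(z)=\lambda_1\#\{k:w_k>z\}+\lambda_2\#\{j:\|a_j\|>z\}+\lambda_3\#\{\ell:\|b_\ell\|>z\}.$$

**Lemma A.2.** *Suppose that $AB^\top$ is within $\delta$ of $C$ entrywise, and let $0<t\le\delta$. Put*
$$S_t=\{j:\|a_j\|\le t\},\qquad T_t=\{\ell:\|b_\ell\|\le t\},\qquad \mathcal K_t=\{k:w_k>\delta/t\}.$$
*Then:*

(i) *$\|b_\ell\|>\delta/t$ on $J(S_t)$, $\|a_j\|>\delta/t$ on $I(T_t)$, and $C_{S_tT_t}=0$;*

(ii) *$\#\{k:w_k>t\}\ge r^*$;*

(iii) *$|\mathcal K_t|\ge\operatorname{rank}(C_{S_t\cdot})+\operatorname{rank}(C_{\cdot T_t})$.*

*Consequently,*
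$$\nu(t)+\nu(\delta/t)\ge\lambda_1r^*+f(S_t)+g(T_t)\ge\Phi(C). \tag{A.2}$$

*Proof.* If $j\in S_t$ and $\|b_\ell\|\le\delta/t$, then $|c_{j\ell}|\le2\delta$, so $c_{j\ell}=0$ by the choice of $\delta$. Together with the symmetric statement and $t\le\delta/t$, this proves (i).

Deleting the columns with $w_k\le t$ leaves a product within $\delta+rt^2\le c_0\delta$ of $C$ entrywise. That product has rank at least $r^*$, which proves (ii).

For (iii), let $H=\sum_{k\in\mathcal K_t}\tilde a_k\tilde b_k^\top$. Its entries satisfy

- $|h_{j\ell}|\le t^2$ on $S_t\times T_t$;
- $|h_{j\ell}-c_{j\ell}|\le(r+1)\delta$ if $j\in S_t$ or $\ell\in T_t$;
- $|h_{j\ell}|\le\max|c_{j\ell}|+\delta+r\delta^2/t^2$ everywhere.

Multiply the rows in $S_t$ by $\delta/t^2$, and divide the columns outside $T_t$ by the same number. This preserves the rank and leaves the blocks $S_t\times T_t^c$ and $S_t^c\times T_t$ unchanged. Both remaining blocks now have entries at most $c_0\delta$ in absolute value. The result is therefore within $c_0\delta$, entrywise, of
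$$\begin{pmatrix}0&C_{S_tT_t^c}\\ C_{S_t^cT_t}&0\end{pmatrix}.$$
By (i), this matrix has rank $\operatorname{rank}(C_{S_t\cdot})+\operatorname{rank}(C_{\cdot T_t})$. By the choice of $\delta$, the rank of $H$ is at least as large, which proves (iii). Adding (i)–(iii) with their weights gives (A.2). ∎

Since $\ln(1+x^2/\omega)\ge2\int_{\sqrt\omega}^\infty\mathbf 1(x>z)\,dz/z$, for $\sqrt\omega<\delta$ we obtain

$$F(A,B)\ge2\int_{\sqrt\omega}^{\delta}\{\nu(t)+\nu(\delta/t)\}\frac{dt}t+2\int_{\delta/\sqrt\omega}^\infty\nu(z)\frac{dz}z\ \ge\ \Phi\ln(\delta^2/\omega). \tag{A.3}$$

This proves Theorem 1(a). The bound holds whenever $AB^\top$ is within $\delta$ of $C$ entrywise.

For Theorem 1(b), take $t=\omega^{1/4}$. Then $F\ge\nu(t)/(1+\sqrt\omega)$, and (i) and (ii) give the lower bound.

For Theorem 7(a), we may assume $\sqrt\omega<\delta$, since otherwise all terms are $O(1)$. Let $N=\max(1,\|A\|_F^2+\|B\|_F^2)$. If $t\le\delta/\sqrt N$, no group has norm above $\delta/t$. By (i), $S_t$ and $T_t$ then contain only zero rows and zero columns, so $\nu(t)\ge\Phi_0$. Hence (A.3) improves to
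$$F\ge\Phi\ln(\delta^2/\omega)+(\Phi_0-\Phi)\ln\{\delta^2/(N\omega)\}.$$
The ridge term is at least $\tau N-1$, and $\tau N-(\Phi_0-\Phi)\ln(\tau N)$ is bounded below. This gives the lower bound. ∎

### A.2. Proofs of Theorem 4 and Corollary 5

Let $C=C^*$, let $S,T$ be as in Assumption II, and define $\alpha,\beta$ as above. By uniqueness and Lemma A.1, $C_{ST}=0$. In this subsection $F$ has weights $\lambda$, so the penalty in (4) is $\kappa_nF$.

**Lemma A.3.** *Fix $\Gamma>0$. Suppose that $AB^\top$ is within $\delta$ of $C$ entrywise and that $F(A,B)\le\Phi L+\Gamma$. For small $\omega$, the following hold with constants depending only on $C,\lambda,r,\Gamma$.*

(i) *$\|a_j\|=O(\sqrt\omega)$ on $S$, $\|a_j\|\asymp\omega^{-1/2}$ on $I(T)$, and $\|a_j\|\asymp1$ elsewhere. The same holds for $b_\ell$, with $T$ and $J(S)$.*

(ii) *$s_{r^*+1}(AB^\top)=O(\omega)$.*

(iii) *$s_{\beta+1}(A)=O(1)$ and $s_{\alpha+1}(B)=O(1)$.*

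*Proof.* Call $t$ tight if equality holds throughout (A.2). The left side of (A.2) ranges over a fixed finite set, so at every other $t$ it exceeds $\Phi$ by a fixed amount. By (A.3), the non-tight points of $[\sqrt\omega,\delta]$ have bounded measure under $dt/t$. Hence there are tight points $t_0\asymp\sqrt\omega$ and $t_1\asymp1$. The second integral in (A.3) is also bounded, so all group norms are $O(\omega^{-1/2})$.

At a tight point, uniqueness gives $S_t=S$ and $T_t=T$. Since the weights are positive, the bounds of Lemma A.2 are attained. Thus
$$\{j:\|a_j\|>\delta/t\}=I(T),\quad \{\ell:\|b_\ell\|>\delta/t\}=J(S),\quad \#\{k:w_k>t\}=r^*,\quad|\mathcal K_t|=\alpha+\beta.$$
Applying these relations at $t_0$ and $t_1$ gives (i) and (ii).

For (iii), let $A',B'$ consist of the $\alpha+\beta$ columns in $\mathcal K_{t_1}$. The other columns are $O(1)$, so
$$A'B'^\top=O(1),\qquad A'_{S\cdot}B'^\top=(AB^\top)_{S\cdot}+O(\sqrt\omega).$$
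If $\alpha=0$, the bound on $s_{\beta+1}(A)$ is immediate. Otherwise the $\alpha$th singular value of the second matrix is bounded away from zero. Since $A'_{S\cdot}=O(\sqrt\omega)$, we get $s_\alpha(B')\ge c\,\omega^{-1/2}$ for some $c>0$.

Every unit vector $v$ in the leading $\alpha$-dimensional right singular space of $B'$ is therefore $B'^\top y$ with $y=O(\sqrt\omega)$. It follows that $A'v=O(\sqrt\omega)$. So $A'$ is within $O(\sqrt\omega)$ of a matrix of rank at most $\beta$, and $s_{\beta+1}(A)=O(1)$. The argument for $B$ is symmetric. ∎

Define
$$Z_j=\begin{cases}\{z\in\mathbb R^p:z_i=0\text{ for }i\notin S\},&j\in S,\\ \mathbb R^p,&j\in I(T),\\ \{z\in\mathbb R^p:z^\top C_{\cdot T}=0\},&\text{otherwise}.\end{cases}$$
Let $\mathcal L_1$ be the span of the matrices $e_jz^\top C$ with $z\in Z_j$. Define $\mathcal L_2$ in the same way with rows and columns exchanged.

**Lemma A.4.** *$\mathcal L\subseteq\mathcal L_1+\mathcal L_2$.*

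*Proof.* Let $\Delta\in\mathcal L$, and take $U,V$ as in (A.1). The condition for the first block in (14) gives $\Delta=\dot UV^\top+U\dot V^\top$ for some $\dot U,\dot V$.

The condition for the second block says that $y^\top(\dot U_{S2}V_2^\top+\dot U_{S3}V_3^\top)x=0$ whenever $y^\top U_{S1}=0$ and $V_1^\top x=0$. Since $V$ has full column rank, $\dot U_{Si}=U_{S1}Q_i$ for some $Q_i$, $i=2,3$. Subtract $U_1Q_i$ from $\dot U_i$ and add $V_2Q_2^\top+V_3Q_3^\top$ to $\dot V_1$. This leaves $\Delta$ unchanged and makes $\dot U_{S2}=\dot U_{S3}=0$.

The condition for the third block similarly gives $\dot V_{T3}=V_{T2}Q$. Subtract $V_2Q$ from $\dot V_3$ and add $U_3Q^\top$ to $\dot U_2$. This makes $\dot V_{T3}=0$ and changes neither $\Delta$ nor $\dot U_{S\cdot}$.

For $\ell\notin J(S)$, the fourth condition now reads $U_{S1}\dot v_{\ell1}=0$, so $\dot v_{\ell1}=0$. In particular $\dot V_{T1}=0$. For $j\notin I(T)$, the fifth condition then reads $V_{T2}\dot u_{j2}=0$, so $\dot u_{j2}=0$.

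Thus $\dot U$ and $\dot V$ have the zero pattern (A.1). Each $\dot u_j$ therefore equals $U^\top z$ for some $z\in Z_j$, so $\dot UV^\top\in\mathcal L_1$. Likewise $U\dot V^\top\in\mathcal L_2$. ∎

*Proof of Theorem 4.* Write $(A,B)$ for the minimizer, $\Delta=\hat C-C$, $R=X^\top(E-X\Delta)$, and $P_X$ for the projection onto the column space of $X$. Comparison with factorizations of $C$, together with Theorem 1, gives
$$\|X\Delta-P_XE\|_F^2+\kappa_nF(A,B)\le\|P_XE\|_F^2+\kappa_n\{\Phi L+O(1)\}.$$
Here $\|P_XE\|_F=O_p(1)$. By Assumption III, $\Delta=o_p(1)$ and $F(A,B)\le\Phi L+O_p(1)$. So Lemma A.3 applies with constants bounded in probability. Inserting (A.3) into the last display gives
$$\|\Delta\|^2=O_p(\kappa_n/n)=o_p(n^{-1/2}).$$

We first show that $\Delta$ is close to $\mathcal L$. By Lemma A.3,
$$s_{r^*+1}(\hat C)=O_p(\omega),\quad s_{\alpha+1}(\hat C_{S\cdot})\le\|A_{S\cdot}\|s_{\alpha+1}(B)=O_p(\sqrt\omega),\quad \hat C_{S,J(S)^c}=O_p(\sqrt\omega),$$
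and the symmetric bounds hold for columns. Thus each of the five blocks of $\hat C$ is within $O_p(\sqrt\omega)$ of a matrix whose rank is at most the true one. A Schur complement in the singular bases of the true block gives
$$y^\top\Delta'x=O_p(\sqrt\omega+\|\Delta\|^2)$$
for its null vectors $y,x$. These linear forms define $\mathcal L$. Hence the point $\Delta_1\in\mathcal L$ nearest to $\Delta$ satisfies $\Delta-\Delta_1=o_p(n^{-1/2})$.

We next derive approximate normal equations. Given $z\in Z_j$, we claim that there are $z_n\to z$ in probability with
$$\|A^\top z_n\|=O_p\{(\omega+\|a_j\|^2)^{1/2}\}.$$
For $j\in S\cup I(T)$, take $z_n=z$ and use Lemma A.3(i). For the other $j$, let $H$ be the projection onto the leading $\beta$ left singular vectors of $A$. By Lemma A.3(iii), $(I_p-H)A=O_p(1)$, so $(I_p-H)\hat C_{\cdot T}=O_p(\sqrt\omega)$. Since $C_{\cdot T}$ has rank $\beta$, $H$ converges to the projection onto its column space. Then $z_n=(I_p-H)z$ proves the claim.

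Now (12) gives $e_j^\top R\hat C^\top z_n=O_p(\kappa_n)$. By the symmetric argument and Lemma A.4,
$$\langle R,\Theta\rangle=O_p(\kappa_n)+o_p(1)\|R\|\qquad\text{for each }\Theta\in\mathcal L.$$

Define $\Delta_0\in\mathcal L$ by $X\Delta_0=\Pi_nE$. For $\Theta\in\mathcal L$ we have $\langle R,\Theta\rangle=\langle X^\top X(\Delta_0-\Delta),\Theta\rangle$. Also $\|R\|\le O_p(\sqrt n)+O(n)\|\Delta_0-\Delta_1\|$. Letting $\Theta$ run over a basis of $\mathcal L$, we find
$$n\|\Delta_0-\Delta_1\|\le o_p(\sqrt n)+o_p(n)\|\Delta_0-\Delta_1\|.$$
Hence $\Delta-\Delta_0=o_p(n^{-1/2})$, as required. ∎

*Proof of Corollary 5.* True rows, columns and singular values are retained by consistency, so only the null ones need attention.

(a) Here $S$ and $T$ are the sets of zero rows and zero columns. Lemma A.3 gives $A,B=O_p(1)$ and $s_{r^*+1}(\hat C)=O_p(\omega)$. For $j\in S$, (13) and Lemma A.3(i) give
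$$\|a_j\|\le\frac{\omega+\|a_j\|^2}{\kappa_n\lambda_2}\|R\|\|B\|=O_p(\omega\sqrt n)=o_p(\sqrt\omega).$$
Hence $\hat c_j=o_p(\sqrt\omega)$. The zero columns are handled in the same way.

(b) If (8) fails, $S$ contains a nonzero row $j$. For any zero row $i$, the matrix $e_ic_j^\top$ satisfies the five conditions defining $\mathcal L$. By Theorem 4, $\sqrt n\,\hat c_i$ therefore has a limit law with no atom at zero. Since $n\omega\to0$, row $i$ is retained. The case of (9) is symmetric.

(c) By (11), $\hat p\le p^*-c/\lambda_2$. So some nonzero row $j$ of $C$, possibly depending on the data, has $a_j=O(\sqrt\omega)$. Apply (12) to every row of $R$ with $z=e_j$, to get $R\hat c_j=O(\kappa_n)$. Now $R=X^\top X(\hat C_{\rm ols}-\hat C)$, where $\hat C_{\rm ols}$ is the least squares estimator. For a zero row $i$ it follows that
$$\sqrt n\,\hat c_i^\top\hat c_j=\sqrt n\,e_i^\top\hat C_{\rm ols}c_j+o_p(1).$$
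For each of the finitely many possible $j$, the leading term has a nondegenerate normal limit. Hence row $i$ is retained. ∎

### A.3. Proof of Theorem 6

We use two standard facts [7]. An $s\times t$ standard Gaussian matrix has expected norm at most $\sqrt s+\sqrt t$. A 1-Lipschitz function of its entries exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

Put $\theta=\varepsilon\sqrt{m/n}$, $\eta=\sqrt{nm}$ and $\zeta=\theta\eta$, so that $n\theta=\varepsilon\eta$. Take $\varepsilon\le1/2$. The letter $K$ denotes constants depending only on $s_{\min}$ and $s_{\max}$. With probability tending to one, $W=X^\top E$ satisfies
$$\|W\|\le3s_{\max}\eta,\qquad |W_{11}|\le\varepsilon\eta,\qquad\min(\|We_1\|,\|W^\top e_1\|)\ge s_{\min}\eta/2 .$$
This event does not involve $r,\lambda,\omega$, and the rest of the proof is deterministic.

Suppose that a minimizer $(A,B)$ has $\|\hat C-C^*\|\le\varepsilon\theta$. We derive a contradiction for small $\varepsilon$, which proves the theorem with $c=s_{\min}^2\varepsilon^4$.

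The matrix $R=X^\top(Y-X\hat C)$ satisfies $\|R-W\|\le K\varepsilon\eta$. Adding a rank-one matrix $Z$ to $\hat C$ changes the residual sum of squares (RSS) by at most
$$-2\langle R,Z\rangle+s_{\max}^2n\|Z\|^2. \tag{A.4}$$
All these bounds are symmetric in rows and columns. Put
$$x=\|a_1\|^2/\omega,\qquad y=\|b_1\|^2/\omega,\qquad\gamma=\max(\|A\|^2,\|B\|^2)/\omega.$$
Then $x,y\le\gamma$ and $\omega\sqrt{xy}\ge|\hat c_{11}|\ge\theta/2$.

*Step 1: deleting a row.* Setting $a_1=0$ raises the RSS by at most $K\varepsilon\zeta$, by (A.4) and $\|\hat c_1-\theta e_1\|\le\varepsilon\theta$. It lowers the $k$th term of the first sum in (3) by at least $a_{1k}^2/(\omega+w_k^2)$, and $w_k^2\le2\gamma\omega$. The same applies to $b_1$. By optimality,
$$\lambda_2\ln(1+x)+\lambda_3\ln(1+y)+\lambda_1\frac{x+y}{1+2\gamma}\le K\varepsilon\zeta. \tag{A.5}$$

*Step 2: freeing a latent column.* Suppose that $\|A\|\ge\|B\|$; the other case is symmetric. Let $u,v$ be leading left and right singular vectors of $A$, and put
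$$G=I_r+(A^\top A+B^\top B)/\omega\ \succeq\ I_r+\gamma vv^\top.$$
Choose an $r\times(r-1)$ matrix $Q$ whose columns form an orthonormal basis of $v^\perp$ and for which $Q^\top GQ$ is diagonal. Let $A'=AQ$ and $B'=BQ$. No row norm increases, and $A'B'^\top=\hat C-uu^\top\hat C$.

By Hadamard's inequality, the first sum in (3) was at least $\ln\det G$. It is now
$$\ln\det(Q^\top GQ)=\ln\det G+\ln(v^\top G^{-1}v)\le\ln\det G-\ln(1+\gamma).$$
By (A.4), the RSS rises by at most $K\zeta$. So the objective at $(A',B')$ is within $K\zeta$ of the minimum, and
$$\lambda_1\ln(1+\gamma)\le K\zeta. \tag{A.6}$$
The matrix $R'=X^\top(Y-XA'B'^\top)$ is within $K\varepsilon\eta$ of $W$. For small $\varepsilon$, its first row and first column therefore have norm at least $s_{\min}\eta/4$.

*Step 3: fitting a column of noise.* If $\min(x,y)\le1$, assume by symmetry that $x\le y$, and set $(x_0,y_0)=(x,y)$. If $x,y>1$, assume by symmetry that $\lambda_3\le\lambda_2$, and set $(x_0,y_0)=(1,xy)$. In both cases $x_0y_0=xy$ and, using (A.5),
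$$x_0\le\min(1,y_0),\qquad1+y_0\le(1+\gamma)^2,\qquad\lambda_2x_0+\lambda_3\ln(1+y_0)\le K\varepsilon\zeta.$$
Decrease $x_0$ until $\omega\sqrt{x_0y_0}=\theta/2$. For $M\ge1$ and $z=R'e_1/\|R'e_1\|$, append the columns $\sqrt{M\omega x_0}\,z$ to $A'$ and $\sqrt{M\omega y_0}\,e_1$ to $B'$. The new factors again have $r$ columns. We bound the three resulting changes.

- The product changes by $(M\theta/2)ze_1^\top$. By (A.4) with $R'$ in place of $R$, the RSS changes by at most $-s_{\min}M\zeta/4+KM^2\varepsilon\zeta$.
- The row penalties rise by at most $\lambda_2Mx_0+\lambda_3\ln(1+My_0)\le KM\varepsilon\zeta$.
- The new latent column costs at most $\lambda_1\ln(1+2My_0)$. If $\gamma\le1$, then $y_0=y$, and (A.5) bounds this by $KM\varepsilon\zeta$. If $\gamma>1$, it is at most $\lambda_1\{\ln(2M)+2\ln(1+\gamma)\}\le K\zeta\ln(2M)$, by (A.6).

Together with Step 2, the new objective minus the minimum is at most
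$$\zeta\{K\ln(2M)+KM^2\varepsilon-s_{\min}M/4\}.$$
This is negative if $M$ is chosen large and then $\varepsilon$ small, which is the desired contradiction. ∎

### A.4. Proof of Theorem 7(b)

Fix $s\ge1$ predictors and $t\ge1$ responses. Project the chosen columns of $E$ onto the span of the chosen columns of $X$. Let $\psi$ be the Euclidean norm of the leading $2r$ singular values of the result. It is a 1-Lipschitz function of $E$, with mean at most $2\sqrt{r(s+t)}$. Hence $\psi^2\le8\mu(s+t)$ except with probability $(pq)^{-2(s+t)}$.

There are at most $(pq)^{s+t}$ such choices. So with probability at least $1-(pq-1)^{-2}$,
$$\langle E,X\Theta\rangle\le\sqrt{8\mu(s+t)}\,\|X\Theta\|_F \tag{A.7}$$
for all $s,t$ and every $\Theta$ of rank at most $2r$ with $s$ nonzero rows and $t$ nonzero columns.

Let $(A,B)$ be the minimizer, $N=\|A\|_F^2+\|B\|_F^2$, and $\Delta=\hat C_\tau-C^*$. Set to zero the rows of $A$ and $B$ with squared norm at most $\sqrt\omega$. Let $\bar C$ be the resulting product, $k$ the total number of surviving rows, and $Z=\hat C_\tau-\bar C$. Then
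$$F(A,B)\ge\lambda_2kL/2=32\mu k,\qquad\|Z\|_F^2\le(p+q)\sqrt\omega\,N.$$
Applying (A.7) to $\bar C-C^*$ and to $Z$ gives
$$\begin{aligned}2\langle E,X\Delta\rangle&\le\tfrac14\|X(\bar C-C^*)\|_F^2+32\mu(k+p^*+q^*)+\mu+8(p+q)\|XZ\|_F^2\\ &\le\tfrac12\|X\Delta\|_F^2+F(A,B)+\tau N+32\mu(p^*+q^*)+\mu .\end{aligned}$$

Now compare with the balanced singular value factorization of $C^*$. Its ridge term is at most 1, so each of its groups has squared norm at most $1/\omega$. Each nonzero logarithm in (3) is then at most $3L$, and its value of $F$ is at most
$$192\mu(r^*+p^*+q^*)\le288\mu(p^*+q^*).$$
By optimality,
$$\|X\Delta\|_F^2+F(A,B)+\tau N\le2\langle E,X\Delta\rangle+288\mu(p^*+q^*)+1.$$
Combining this with the bound on $2\langle E,X\Delta\rangle$ gives $\tfrac12\|X\Delta\|_F^2\le320\mu(p^*+q^*)+\mu+1$, which implies the claim. ∎
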